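\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Finite-horizon zero-sum risk-sensitive continuous-time games under drift conditions:\\ a short proof without truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We consider a finite-horizon zero-sum risk-sensitive game for a jump process with Borel state and action spaces, history-dependent policies, and possibly unbounded rates and terminal reward. Zhang, Guo and Xia showed that, under drift, growth and continuity-compactness conditions, the Shapley equation has a unique solution in a weighted class, that this solution is the value, and that a Markov Nash equilibrium exists. We give a short proof of their theorem under the same assumptions, with solutions understood to be absolutely continuous in time. The key observation is that a drift function raised to a time-dependent power yields an explicit supersolution. One such supersolution bounds a monotone iteration, which gives existence. A second gives the verification step by a telescoping sum over the jump times. No truncated game is introduced, and no Dynkin formula, moment estimate or non-explosion theorem is quoted.

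\section{Introduction}

In a zero-sum stochastic game, two players with opposite interests control one Markov system. Since the work of Shapley \cite{Sh}, the usual way to solve such a game has been to construct a solution of its dynamic programming equation and then to verify that this solution is the value. Under the risk-sensitive criterion of Howard and Matheson \cite{HM}, the accumulated payoff is exponentiated before the expectation is taken. The payoff rate then multiplies the unknown function in the equation, which makes both steps harder when that rate is unbounded.

For discrete time, B\"auerle and Rieder \cite{BR} treat risk-sensitive games with Borel spaces and bounded rewards. For continuous-time chains, Ghosh, Kumar and Pal \cite{GKP} treat infinite-horizon games with bounded rates, and Wei \cite{Wei} treats the finite horizon with unbounded transition rates and bounded costs. Guo, Liu and Zhang \cite{GLZ} allow both rates to be unbounded for one controller and denumerable states, using truncation and a Feynman--Kac formula.

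The theorem that concerns us is due to Zhang, Guo and Xia \cite[Theorem 4.1]{ZGX}. Under drift, growth and continuity-compactness conditions, it solves the finite-horizon game on Borel spaces with unbounded data. Their proof has three stages. Bounded games are solved by contraction. Games with nonnegative payoffs are then obtained as limits of truncated games; comparing consecutive truncations requires a separate proof that the value is monotone in time. A second limit removes the sign restriction. The verification rests on non-explosion and moment results and on an extended Dynkin formula, all taken from earlier papers. Golui \cite{Go} goes through the same three stages for piecewise deterministic games.

In this paper we prove that theorem directly, under the same assumptions. If $V$ is a drift function and the payoffs are small compared with $\ln V$, then for large $\kappa$
\[
W(t,x)=e^{\kappa(T+1-t)}\,V(x)^{1-t/(2T)}
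\]
is a supersolution for every pair of actions. Indeed, concavity preserves the drift inequality, and differentiating the exponent produces the term $-(\ln V)/(2T)$, which absorbs the payoff rate. The assumptions provide two drift functions, and hence two supersolutions. The first bounds a single monotone iteration in the original model, which replaces the three stages. The second gives one telescoping inequality, which replaces the non-explosion theorem, the moment estimates and the Dynkin formula. Beyond textbook analysis and probability, we quote only the minimax theorem for one-shot games, with measurable selection.

Several ingredients have precedents. Monotone iteration for jump processes goes back to Feller \cite{Fe}. For risk-neutral games it is used, with a state-dependent rate, by Guo and Zhang \cite{GZ17}, whose method is the closest to our existence proof; see also \cite[Lemma 3.2]{GZh}. Working at the jump times in place of a Feynman--Kac formula is the approach of \cite{Zh,GZ20} for one controller and nonnegative costs. Time-dependent Lyapunov functions are a known tool for diffusions \cite{KLR}, and a moving exponent that offsets a logarithm is familiar from hypercontractivity \cite{Gr}. Our contribution is the supersolution $W$ for this model and its use in both halves of the proof.

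Section~\ref{s2} describes the game. Section~\ref{s3} constructs the supersolutions and draws their probabilistic consequences, and Section~\ref{s4} proves the theorem. Two examples in Section~\ref{s5} concern the hypotheses for uniqueness, and Section~\ref{s6} concludes.

\section{The model of stochastic games}\label{s2}

\textbf{Notation:} $P(X)$ is the set of probability measures on a Borel space $X$, $\delta_x$ is a Dirac measure, and $I_E$ is an indicator. A prime denotes the derivative in time.

We fix a horizon $T>0$ and a risk parameter $\theta>0$. The model of \cite{ZGX} has the following data.
\begin{itemize}
\item[(a)] Borel spaces $S$, $A$, $B$ of states and actions, and nonempty Borel sets $A(x)\subset A$, $B(x)\subset B$ such that $K:=\{(x,a,b): x\in S,\ a\in A(x),\ b\in B(x)\}$ is Borel.
\item[(b)] A Borel payoff rate $r:K\to\mathbb R$ and a Borel terminal reward $g:S\to\mathbb R$.
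\item[(c)] A signed kernel $q(dy|x,a,b)$ on $S$ given $K$, nonnegative off $\{x\}$, with $q(S|x,a,b)=0$ and $q^*(x):=\sup_{a,b}[-q(\{x\}|x,a,b)]<\infty$.
\end{itemize}
Writing $\phi\in P(A(x))$ and $\psi\in P(B(x))$ in place of $a$ and $b$ means integration against $\phi(da)\psi(db)$.

Let the game start at time $T_0=t\in[0,T]$ in state $X_0=x$. Denote the $k$th jump time by $T_k$ and the state after that jump by $X_k$. If there is no $k$th jump, then $T_k=\infty$ and $X_k$ is a dummy state. Put $h_k:=(T_0,X_0,\dots,T_k,X_k)$, and $x_s:=X_k$ for $T_k\le s<T_{k+1}$.

\begin{defn}
A \emph{policy} $\pi_1$ for player 1 is a sequence of stochastic kernels $\pi_1^k(da|h_k,s)$, $k\ge0$, $s>T_k$, concentrated on $A(X_k)$. It is \emph{Markov} if $\pi_1^k(da|h_k,s)=\pi_1(da|X_k,s)$ for a single kernel $\pi_1$. The sets of all policies and of Markov policies are $\Pi_1$ and $\Pi_1^m$. For player 2, $\Pi_2$ and $\Pi_2^m$ are defined likewise.
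\end{defn}

Fix $(\pi_1,\pi_2)\in\Pi_1\times\Pi_2$. Given $h_k$ with $T_k<\infty$, we use the following deterministic functions of $s>T_k$, suppressing their dependence on $h_k$:
\begin{gather*}
\phi_s:=\pi_1^k(\cdot|h_k,s),\qquad \psi_s:=\pi_2^k(\cdot|h_k,s),\qquad r_s:=r(X_k,\phi_s,\psi_s),\\
q_s(dy):=q(dy|X_k,\phi_s,\psi_s),\qquad \lambda_s:=-q_s(\{X_k\}).
\end{gather*}
The law $\PP=\PP^{\pi_1,\pi_2}_{t,x}$ of the process is defined, through the Ionescu Tulcea theorem, by
\begin{equation}\label{law}
\begin{aligned}
\PP(T_{k+1}>s\mid h_k)&=e^{-\int_{T_k}^s\lambda_v\,dv},\\
\PP(T_{k+1}\in ds,\ X_{k+1}\in dy\mid h_k)&=e^{-\int_{T_k}^s\lambda_v\,dv}\,I_{\{y\ne X_k\}}\,q_s(dy)\,ds .
\end{aligned}
\end{equation}
Let $R_s$ be the exponential of $\theta$ times the payoff accumulated on $[t,s]$. Thus $R_t=1$ and $R_s=R_{T_k}\exp(\theta\int_{T_k}^s r_v\,dv)$ for finite $s\in(T_k,T_{k+1}]$. Player 1 maximizes, and player 2 minimizes,
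\[
J(\pi_1,\pi_2,t,x):=\E^{\pi_1,\pi_2}_{t,x}\big[R_T\,e^{\theta g(x_T)}\big].
\]
Lemma~\ref{limit} will show that there are almost surely finitely many jumps in $[t,T]$, so that $J$ is well defined. Only the restrictions of the policies to $[0,T]$ matter. For $t=0$ this is the criterion of \cite{ZGX}. For Markov policies and general $t$, it is the quantity written there as an expectation given $x_t=x$.

\begin{defn}
The game has the \emph{value function} $\mathbb M$ if, for all $x\in S$,
\[
\mathbb M(x)=\sup_{\pi_1\in\Pi_1}\inf_{\pi_2\in\Pi_2}J(\pi_1,\pi_2,0,x)=\inf_{\pi_2\in\Pi_2}\sup_{\pi_1\in\Pi_1}J(\pi_1,\pi_2,0,x).
\]
A pair $(\hat\pi_1,\hat\pi_2)$ is then a \emph{Nash equilibrium} if, for all $x\in S$,
\[
\inf_{\pi_2\in\Pi_2}J(\hat\pi_1,\pi_2,0,x)=\mathbb M(x)=\sup_{\pi_1\in\Pi_1}J(\pi_1,\hat\pi_2,0,x).
\]
\end{defn}

\section{Preliminaries}\label{s3}

Our assumptions are those of \cite{ZGX}, with the same numbers.

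\begin{ass}\label{A1}
For some Borel function $V_0:S\to[1,\infty)$ and constants $\rho_0,L_0,M_0>0$, we have on $K$:
\begin{itemize}
\item[(i)] $\int_S V_0(y)q(dy|x,a,b)\le\rho_0V_0(x)$;
\item[(ii)] $q^*(x)\le L_0V_0(x)$;
\item[(iii)] $\max\{|r(x,a,b)|,|g(x)|\}\le M_0+\sqrt{\tfrac12\ln V_0(x)}$.
\end{itemize}
\end{ass}

\begin{ass}\label{A2}
For some Borel function $V_1:S\to[1,\infty)$ and constants $\rho_1,b_1,M_1>0$, we have on $K$:
\begin{itemize}
\item[(i)] $\int_S V_1^2(y)q(dy|x,a,b)\le\rho_1V_1^2(x)+b_1$;
\item[(ii)] $V_0^2(x)\le M_1V_1(x)$.
\end{itemize}
\end{ass}

A function $u$ on $[0,T]\times S$, or on $S$, is \emph{$V$-bounded} if it is Borel and $\|u\|_V:=\sup|u|/V<\infty$. Every $V_0$-bounded function is $V_1^2$-bounded. For $V_1^2$-bounded $u$, put
\[
Lu(t,x,a,b):=\theta r(x,a,b)u(t,x)+\int_S u(t,y)q(dy|x,a,b).
\]
For fixed $x$, the integral of $V_1^2$ against $|q|(dy|x,a,b)$ is bounded in $(a,b)$, by Assumption~\ref{A2}(i) and $q^*(x)<\infty$. So all integrals against $q$ below converge absolutely.

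Set $c(x):=c_0V_0(x)$ with $c_0:=L_0+\theta(M_0+1)$. Then $c\ge q^*+\theta|r|$, so
\[
Q(dy|x,a,b):=q(dy|x,a,b)+\big[c(x)+\theta r(x,a,b)\big]\delta_x(dy)
\]
is a \emph{nonnegative} kernel, whatever the sign of $r$. With $C_0:=\rho_0+2c_0$,
\begin{equation}\label{QV}
\int_{S\setminus\{x\}}V_0(y)q(dy|x,a,b)\le\int_SV_0(y)Q(dy|x,a,b)\le C_0V_0^2(x).
\end{equation}

We first construct the two supersolutions.

\begin{lem}\label{barrier}
Under Assumptions \ref{A1} and \ref{A2}, there are positive functions $W_0,W_1$ on $[0,T]\times S$, continuously differentiable in time, such that
\begin{itemize}
\item[(a)] $W_i'+LW_i\le-W_i$ on $[0,T]\times K$, for $i=0,1$;
\item[(b)] $W_0$ is $V_0$-bounded and $W_0(T,\cdot)\ge e^{\theta g}$;
\item[(c)] $W_1$ is $V_1^2$-bounded and $W_1\ge V_0^2$.
\end{itemize}
\end{lem}

\begin{proof}
For $i=0$ take $V:=V_0$ and $\rho:=\rho_0$. For $i=1$ take $V:=M_1^2V_1^2\ge V_0^4$ and $\rho:=\rho_1+b_1$. In both cases $V\ge V_0$ and $\int V(y)q(dy|x,a,b)\le\rho V(x)$. The inequality $\theta\sqrt{z/2}\le z/(2\tau)+\tau\theta^2/4$, with $z=\ln V$ and $\tau=T$ or $\tau=1$, gives
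\begin{equation}\label{log}
\theta r\le m+\frac{\ln V}{2T},\qquad \theta g\le m+\frac{\ln V}{2},\qquad\text{where } m:=\theta M_0+\frac{(T+1)\theta^2}{4}.
\end{equation}
Put $\kappa:=m+\rho+1$, $\alpha=\alpha(t):=1-t/(2T)\in[\frac12,1]$, and
\[
W_i(t,x):=e^{\kappa(T+1-t)}\,V(x)^{\alpha(t)}.
\]
By concavity, $V(y)^\alpha\le V(x)^\alpha+\alpha V(x)^{\alpha-1}[V(y)-V(x)]$, with equality at $y=x$. Since $q$ is nonnegative off $\{x\}$ and has total mass zero, integration gives $\int V(y)^\alpha q(dy|x,a,b)\le\rho V(x)^\alpha$. Hence, by (\ref{log}),
\[
\frac{W_i'+LW_i}{W_i}\le-\kappa-\frac{\ln V}{2T}+\theta r+\rho\le-1,
\]
which is (a). Parts (b) and (c) follow from $V^{1/2}\le W_i\le e^{\kappa(T+1)}V$ and $W_i(T,\cdot)=e^\kappa V^{1/2}\ge e^{\theta g}$.
\end{proof}

For the rest of this section, fix $(t,x)$ and $(\pi_1,\pi_2)\in\Pi_1\times\Pi_2$. We observe the game at the times $\tau_k:=\min\{T_k,T\}$ and put
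\[
Z_k(u):=R_{\tau_k}\,u(\tau_k,x_{\tau_k}).
\]
This is a function of $h_k$. Moreover, $Z_0(u)=u(t,x)$, and $Z_{k+1}(u)=Z_k(u)$ on $\{T_k\ge T\}$. Conditional expectations given $h_k$ are understood as integrals against (\ref{law}).

\begin{lem}\label{jump}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $u$ be $V_1^2$-bounded and absolutely continuous in time. On $\{T_k<T\}$, with $D_s:=R_{T_k}\exp\int_{T_k}^s(\theta r_v-\lambda_v)\,dv>0$,
\begin{align}
\E\big[Z_{k+1}(u)I_{\{T_{k+1}\le T\}}\mid h_k\big]&=\int_{T_k}^TD_s\int_{S\setminus\{X_k\}}u(s,y)q_s(dy)\,ds,\label{j1}\\
\E\big[Z_{k+1}(u)\mid h_k\big]-Z_k(u)&=\int_{T_k}^TD_s\big[u'(s,X_k)+Lu(s,X_k,\phi_s,\psi_s)\big]\,ds.\label{j2}
\end{align}
\end{lem}

\begin{proof}
The second line of (\ref{law}) gives (\ref{j1}). The first line, followed by the product rule for $s\mapsto D_su(s,X_k)$, gives
\begin{align*}
\E\big[Z_{k+1}(u)I_{\{T_{k+1}>T\}}\mid h_k\big]&=D_Tu(T,X_k)\\
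&=Z_k(u)+\int_{T_k}^TD_s\big[u'(s,X_k)+(\theta r_s-\lambda_s)u(s,X_k)\big]\,ds.
\end{align*}
Adding (\ref{j1}) yields (\ref{j2}).
\end{proof}

The supersolution $W_1$ allows us to let $k\to\infty$.

\begin{lem}\label{limit}
Under Assumptions \ref{A1} and \ref{A2}, there are almost surely finitely many jumps in $[t,T]$. If $u$ is $V_0$-bounded and $u(T,\cdot)=e^{\theta g}$, then each $Z_k(u)$ is integrable and
\[
\lim_{k\to\infty}\E Z_k(u)=J(\pi_1,\pi_2,t,x).
\]
\end{lem}

\begin{proof}
Apply (\ref{j1}) to $V_0$ and use (\ref{QV}). Then apply (\ref{j2}) to $W_1$ and use $V_0^2\le-(W_1'+LW_1)$ from Lemma~\ref{barrier}. On $\{T_k<T\}$ this gives
\[
\E\big[Z_{k+1}(V_0)I_{\{T_{k+1}\le T\}}\mid h_k\big]\le C_0\int_{T_k}^TD_sV_0^2(X_k)\,ds\le C_0\big(Z_k(W_1)-\E[Z_{k+1}(W_1)\mid h_k]\big).
\]
On $\{T_k\ge T\}$ the two outer expressions vanish. Put $\varepsilon_k:=\E[Z_k(V_0)I_{\{T_k\le T\}}]\ge0$. Moving the last term to the left and taking expectations, we get $\varepsilon_{k+1}+C_0\E Z_{k+1}(W_1)\le C_0\E Z_k(W_1)$. Therefore
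\[
\varepsilon_1+\dots+\varepsilon_k+C_0\,\E Z_k(W_1)\le C_0W_1(t,x)\qquad\text{for all }k.
\]
So $\varepsilon_k\to0$, and $Z_k(u)$ is integrable because $|u|\le\|u\|_{V_0}W_1$.

Replacing $r$ by $0$ preserves the assumptions and does not change $\PP$. In that model $Z_k(V_0)\ge1$, so the conclusion $\varepsilon_k\to0$ gives $\PP(T_k\le T)\to0$. This is the first claim. Returning to the given $r$, write
\[
\E Z_k(u)=\E\big[R_Te^{\theta g(x_T)}I_{\{T_k>T\}}\big]+\E\big[Z_k(u)I_{\{T_k\le T\}}\big].
\]
The first term increases to $J(\pi_1,\pi_2,t,x)$. The second is at most $\|u\|_{V_0}\varepsilon_k$ in absolute value.
\end{proof}

\section{The existence of Nash equilibria}\label{s4}

For $V_0$-bounded $u$, put
\[
Hu(t,x):=\sup_{\phi\in P(A(x))}\inf_{\psi\in P(B(x))}Lu(t,x,\phi,\psi).
\]
The \emph{Shapley equation} requires that, for every $x\in S$,
\begin{equation}\label{SE}
\varphi'(t,x)+H\varphi(t,x)=0\quad\text{for a.e. }t\in[0,T],\qquad\varphi(T,x)=e^{\theta g(x)}.
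\end{equation}
The exceptional set may depend on $x$. Let $\mathbb B^1_{V_0,V_1}$ be the class of $V_0$-bounded functions on $[0,T]\times S$ that are absolutely continuous in time and have a $V_1$-bounded time derivative.

\begin{rem}
The definition of this class in \cite{ZGX} mentions only differentiability almost everywhere. Absolute continuity is implicit in the Dynkin formula used there, and is explicit in \cite{GLZ,Go}. Uniqueness is false without it; see Example~\ref{cantor}.
\end{rem}

\begin{ass}\label{A3}
For every $x\in S$, the sets $A(x)$ and $B(x)$ are compact, and $r(x,a,b)$, $\int_SV_0(y)q(dy|x,a,b)$ and $q(E|x,a,b)$, for each Borel $E\subset S$, are continuous in $(a,b)\in A(x)\times B(x)$.
\end{ass}

Like \cite{ZGX}, we use Fan's minimax theorem \cite{Fan} together with measurable selection \cite{No}, in the following standard form.

\medskip
\noindent\textbf{Measurable minimax theorem.} \emph{Let $Y$ be a Borel space. Let $A(z)\subset A$ and $B(z)\subset B$, $z\in Y$, be nonempty compact sets such that $\{(z,a,b):a\in A(z),\,b\in B(z)\}$ is Borel. Let $f$ be a real Borel function on this set, continuous in $(a,b)$. Then $v(z):=\sup_\phi\inf_\psi f(z,\phi,\psi)$ is Borel, and there are Borel stochastic kernels $\hat\phi_z\in P(A(z))$ and $\hat\psi_z\in P(B(z))$ such that $f(z,\phi,\hat\psi_z)\le v(z)\le f(z,\hat\phi_z,\psi)$ for all $z\in Y$, $\phi\in P(A(z))$ and $\psi\in P(B(z))$.}
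\medskip

To obtain a monotone operator, we add $cu$ to $Hu$:
\[
Gu(t,x):=Hu(t,x)+c(x)u(t,x)=\sup_{\phi}\inf_{\psi}\int_Su(t,y)Q(dy|x,\phi,\psi).
\]
Since $Q\ge0$, the operator $G$ preserves order. Also, $|Gu|\le C_0\|u\|_{V_0}V_0^2$ by (\ref{QV}). For a Markov policy we abbreviate $\pi_i(\cdot|x,t)$ to $\pi_i^t$.

\begin{lem}\label{static}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and let $u$ be $V_0$-bounded.
\begin{itemize}
\item[(a)] $Hu$ and $Gu$ are Borel, and there is $(\hat\pi_1,\hat\pi_2)\in\Pi_1^m\times\Pi_2^m$ such that
\begin{equation}\label{sel}
Lu(t,x,\phi,\hat\pi_2^t)\le Hu(t,x)\le Lu(t,x,\hat\pi_1^t,\psi)\qquad\text{for all }t,x,\phi,\psi.
\end{equation}
\item[(b)] If $u_n\to u$ pointwise and $\sup_n\|u_n\|_{V_0}<\infty$, then $Gu_n\to Gu$ pointwise. If $u$ is continuous in time, then so is $Gu$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $x$. As in \cite[Lemma 8.3.7]{HL}, we first check that $\int f(y)Q(dy|x,a,b)$ is continuous in $(a,b)$ for every $V_0$-bounded $f$ on $S$. By Assumption~\ref{A3}, this holds for simple functions and for $V_0$. By monotone approximation, the integral is then lower semicontinuous for every Borel $f\ge0$. Applying this to $\|f\|_{V_0}V_0\pm f$ gives the continuity. Part (a) now follows from the measurable minimax theorem for $Lu$, with $z=(t,x)$.

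For (b), fix $t$ and put $f_n:=\sup_{j\ge n}|u_j(t,\cdot)-u(t,\cdot)|$. Then
\[
|Gu_n(t,x)-Gu(t,x)|\le\max_{(a,b)\in A(x)\times B(x)}\int_Sf_n(y)Q(dy|x,a,b).
\]
These integrals are continuous in $(a,b)$ and decrease to $0$ by dominated convergence. By Dini's theorem, their maximum tends to $0$. For the last claim, apply this to the time-independent functions $u(t_n,\cdot)\to u(t,\cdot)$, where $t_n\to t$.
\end{proof}

The supersolution $W_0$ now gives a solution of the Shapley equation.

\begin{prop}\label{exist}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, there is $\varphi\in\mathbb B^1_{V_0,V_1}$ that is continuously differentiable in time and satisfies (\ref{SE}) at every $t\in[0,T]$.
\end{prop}

\begin{proof}
For Borel $u$ with $0\le u\le W_0$, define the Borel function
\begin{equation}\label{Gamma}
\Gamma u(t,x):=e^{-c(x)(T-t)}e^{\theta g(x)}+\int_t^Te^{-c(x)(s-t)}\,Gu(s,x)\,ds.
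\end{equation}
By Lemma~\ref{barrier}, $0\le Gu\le GW_0\le cW_0-W_0'$ and $e^{\theta g}\le W_0(T,\cdot)$. Hence
\[
0\le\Gamma u(t,x)\le e^{-c(x)(T-t)}W_0(T,x)-\int_t^T\frac{\partial}{\partial s}\Big[e^{-c(x)(s-t)}W_0(s,x)\Big]ds=W_0(t,x).
\]
Since $\Gamma$ preserves order, the iterates $\Gamma^n0$ increase to a Borel function $\varphi$ with $0\le\varphi\le W_0$. Lemma~\ref{static}(b) and monotone convergence give $\varphi=\Gamma\varphi$.

By (\ref{Gamma}), $\varphi(T,\cdot)=e^{\theta g}$ and $\varphi$ is continuous in time. So is $G\varphi$, by Lemma~\ref{static}(b). We may therefore differentiate (\ref{Gamma}) at every $t$, and we find $\varphi'=c\varphi-G\varphi=-H\varphi$. Finally, $\varphi$ is $V_0$-bounded because $W_0$ is, and
\[
|\varphi'|\le(c_0+C_0)\|\varphi\|_{V_0}V_0^2\le(c_0+C_0)\|\varphi\|_{V_0}M_1V_1.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{thm}[Zhang, Guo and Xia {\cite[Theorem 4.1]{ZGX}}]\label{main}
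Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.
\begin{itemize}
\item[(a)] The Shapley equation (\ref{SE}) has exactly one solution $\varphi$ in $\mathbb B^1_{V_0,V_1}$.
\item[(b)] There is $(\hat\pi_1,\hat\pi_2)\in\Pi_1^m\times\Pi_2^m$ such that, for all $(t,x)\in[0,T]\times S$,
\[
-\varphi'(t,x)=L\varphi(t,x,\hat\pi_1^t,\hat\pi_2^t)=\sup_{\phi\in P(A(x))}L\varphi(t,x,\phi,\hat\pi_2^t)=\inf_{\psi\in P(B(x))}L\varphi(t,x,\hat\pi_1^t,\psi).
\]
\item[(c)] For all $(t,x)\in[0,T]\times S$,
\[
\varphi(t,x)=\sup_{\pi_1\in\Pi_1^m}\inf_{\pi_2\in\Pi_2^m}J(\pi_1,\pi_2,t,x)=\inf_{\pi_2\in\Pi_2^m}\sup_{\pi_1\in\Pi_1^m}J(\pi_1,\pi_2,t,x)=J(\hat\pi_1,\hat\pi_2,t,x).
\]
\item[(d)] The game has the value function $\mathbb M=\varphi(0,\cdot)$, and $(\hat\pi_1,\hat\pi_2)$ is a Nash equilibrium.
\end{itemize}
\end{thm}

\begin{proof}
Let $\varphi\in\mathbb B^1_{V_0,V_1}$ be any solution of (\ref{SE}); there is one by Proposition~\ref{exist}. Choose $(\hat\pi_1,\hat\pi_2)$ satisfying (\ref{sel}) for $u=\varphi$, and fix $(t,x)$.

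Consider the pair $(\pi_1,\hat\pi_2)$ with $\pi_1\in\Pi_1$ arbitrary. For each $h_k$, the state $X_k$ in (\ref{j2}) is fixed, so (\ref{SE}) and (\ref{sel}) show that the integrand for $u=\varphi$ is nonpositive for a.e.\ $s$. The variables $Z_k(\varphi)$ are integrable by Lemma~\ref{limit}, and thus $\E Z_k(\varphi)$ is nonincreasing in $k$. In the same way, it is nondecreasing under $(\hat\pi_1,\pi_2)$ for any $\pi_2\in\Pi_2$. In both cases it starts at $\varphi(t,x)$ and, by Lemma~\ref{limit}, tends to $J$. Hence
\begin{equation}\label{saddle}
J(\pi_1,\hat\pi_2,t,x)\le\varphi(t,x)\le J(\hat\pi_1,\pi_2,t,x)\qquad\text{for all }\pi_1\in\Pi_1,\ \pi_2\in\Pi_2.
\end{equation}
In particular, $J(\hat\pi_1,\hat\pi_2,t,x)=\varphi(t,x)$. Since $\hat\pi_1$ and $\hat\pi_2$ are Markov, (\ref{saddle}) gives
\[
\inf_{\pi_2}\sup_{\pi_1}J\le\varphi\le\sup_{\pi_1}\inf_{\pi_2}J\le\inf_{\pi_2}\sup_{\pi_1}J,
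\]
both over Markov policies and over all policies. This proves (c) and (d).

The sup-inf in (c) does not depend on the solution chosen, which proves the uniqueness in (a). So $\varphi$ is the function of Proposition~\ref{exist}, and $-\varphi'=H\varphi$ at every $(t,x)$. Together with (\ref{sel}), this is (b).
\end{proof}

\section{Examples}\label{s5}

The proof is complete. The two examples below show that two of the hypotheses behind the uniqueness statement cannot be omitted. In both, each player has one action and $r=g=0$, so the value is identically $1$.

\begin{exm}[Absolute continuity]\label{cantor}
Let $S$ be a single point and $T=1$. Then (\ref{SE}) says that $\varphi'=0$ a.e.\ and $\varphi(1)=1$. The Cantor function satisfies this, as does the constant $1$.
\end{exm}

\begin{exm}[The second drift condition]
This is a version of the known link between strict local martingales and non-uniqueness for backward equations; see \cite{CH}. Let $S=\{0,1,2,\dots\}$, with $0$ absorbing. From $n\ge1$ the process jumps to $n+1$ and to $0$, each at rate $2^n$. Put $V_0(0):=1$ and $V_0(n):=1+2^n$ for $n\ge1$. Then $\int V_0(y)q(dy|n)=0$ and $q^*\le2V_0$, so Assumptions \ref{A1} and \ref{A3} hold.

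Let $\xi_j$ be independent exponential variables with rates $2^{j+1}$, and let $F_n$ be the distribution function of $\sum_{j\ge n}\xi_j$. Then $F_n(0)=0$, and conditioning on $\xi_n$ gives $F_n'=2^{n+1}(F_{n+1}-F_n)$. Put $u(t,0):=1$ and $u(t,n):=1+2^nF_n(T-t)$ for $n\ge1$. Then
\[
Lu(t,n)=2^{2n+1}\big[F_{n+1}(T-t)-F_n(T-t)\big]=-u'(t,n),\qquad n\ge1.
\]
So $u$ is a $V_0$-bounded, continuously differentiable solution of (\ref{SE}), with $|u'|\le2V_0^2$. Since $\sum_{j\ge n}\xi_j$ has mean $2^{-n}$, we have $u(0,n)>1$ for large $n$. Thus uniqueness fails for $V_1=V_0^2$ if Assumption~\ref{A2}(i) is dropped.
\end{exm}

\section{Conclusion}\label{s6}

We have reproved the main theorem of \cite{ZGX} under its drift, growth and continuity-compactness assumptions, without truncating the game. The unbounded payoffs are controlled by one computation, Lemma~\ref{barrier}, applied to each of the two drift functions. The first supersolution bounds the iteration $\Gamma^n0$, and the second shows that the contribution of paths with many jumps vanishes. The proof also shows that the value is continuously differentiable in time, and that the iteration (\ref{Gamma}), started from zero, increases pointwise to it in the unbounded model itself.

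\end{document}
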